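# Limits of randomized sequential algorithms for mobile multi-agent sensing under every location-based ordering

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multi-agent systems; Submodular functions; Online algorithms; Approximation ratio; Lower bounds

## Abstract

Mobile sensing agents are often positioned one at a time, without information about the agents that follow. Lee, Kim and Moon analyzed the greedy algorithm of this kind in the planar Elfes model. We ask how much any sequential algorithm can achieve, allowing randomization and unlimited computation. The agents are sequenced by an arbitrary fixed total order on their initial locations, or by decreasing stand-alone value. When no single agent can detect a node with probability above $\alpha$, we prove that the optimal worst-case ratio is exactly $\varphi(\alpha)$, a number given by an explicit recursion. It satisfies $\varphi(1)=1/2$ and $\varphi(\alpha)>1/2$ for $\alpha<1$, whereas the greedy ratio is $1/2$ for every $\alpha$. The impossibility proof needs only identical agents, and it uses no complexity assumption. For identical agents with allowable distance $L>0$, sensing radius $\delta>0$ and decay factor $\lambda\ge0$, and with arbitrary nodes, the optimal ratio lies between $e^{-2\lambda L}\varphi(e^{-\lambda\delta})$ and $\varphi(e^{-\lambda\delta})$.

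## 1. Introduction

A team of mobile sensors can watch many more sites than it has members, provided that the members avoid duplicating each other's work. A simple way to coordinate them is to let them decide in turn. Each agent learns what the earlier agents have done, commits to a position, and passes the information on. No planner has to collect the data of the whole team.

Lee et al. (2021) studied this approach for the mobile multi-agent sensing problem. Each agent may move within a disk, and its detection probability decays exponentially up to a sensing radius. Their sequential greedy algorithm has the worst-case ratio $1/2$, which they complemented with instance dependent ratios. They noted that the sequence may be chosen at random, from the agents' locations, or from their marginal gains. They also asked for fast algorithms with better ratios.

There are several reasons to hope for an improvement. The agents could randomize or use a criterion other than the marginal gain. Disks in the plane form a very restricted set system. A sweep line or a space-filling curve might also supply a sequence that exploits the geometry.

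In this paper, we determine what these changes can achieve together. We consider every sequence induced by a fixed total order on the plane, and also the sequence by decreasing stand-alone value. For each of these rules, we prove the following.

- If each single detection probability is at most $\alpha$, the optimal ratio of randomized sequential algorithms is the number $\varphi(\alpha)$ defined in Section 3.1. For example, $\varphi(1/2)\approx0.599$. This ratio can be approached to any fixed accuracy with a constant multiple of the work of the sequential greedy algorithm.
- For identical agents with any prescribed parameters $L,\delta>0$ and $\lambda\ge0$, no sequential algorithm exceeds $\varphi(e^{-\lambda\delta})$. With no restriction on the nodes, this is tight up to the factor $e^{-2\lambda L}$. For short moves, the optimal ratio is therefore governed by the detection probability at the edge of the sensing disk.

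In particular, the ratio $1/2$ cannot be improved under these rules even for identical Boolean disk sensors. The impossibility results concern continuous strategy sets or sufficiently fine grids. They do not apply to random sequences.

### 1.1. Related work

The ratio $1/2$ for the sequential greedy algorithm goes back to Fisher et al. (1978). Conforti and Cornuéjols (1984) refined greedy guarantees through curvature, and Sun et al. (2019) and Lee et al. (2021) developed such refinements for sensing. These results bound the loss of the greedy algorithm and place no limit on other algorithms. Konda et al. (2024) optimized the criterion used by deterministic agents in one round of resource allocation and obtained the ratio $1-c/2$ for curvature $c$. A bound on single detection probabilities does not keep the curvature away from 1, so this ratio also reduces to $1/2$ on our class.

The closest impossibility result that we know is by Kapralov et al. (2013). Unless NP = RP, no randomized polynomial-time online algorithm beats $1/2$ by a constant for welfare maximization with coverage valuations. Their set systems are not geometric, and their adversary chooses the sequence. Letting the algorithm designer rank the inputs leads to the priority model of Borodin et al. (2003). In that model, Pena and Borodin (2019) proved an asymptotic limit of $1/2$ for deterministic bipartite matching. For abstract set systems and $\alpha=1$, we do not claim the value $1/2$ as new. Our contributions are the exact dependence on $\alpha$ and its realization by identical planar agents under every order on locations.

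Our algorithm follows the method of Devanur and Jain (2012) for online matching with concave returns, which Eghbali and Fazel (2016) extended to more general feasible sets. The ideas of replacing the derivative of the objective by a designed weight function, and of reading hard instances from the corresponding differential equation, come from this line of work. There, the algorithm and the optimum are fractional and are evaluated by the same function. Here, a node that receives expected load $u$ guarantees the algorithm only $1-e^{-u}$, while $k$ optimally placed agents can earn $1-(1-\alpha)^k$. The same discrepancy determines the offline approximability of concave coverage (Barman et al., 2021). Hiding a random optimal choice is the idea of Karp et al. (1990). Recursive trees of choices also appear in the integrality gap of Chalermsook and Vaz (2016).

Random sequences behave differently. Buchbinder et al. (2020) proved that the greedy algorithm achieves at least $0.5096$ in expectation when the parts of a partition matroid arrive in uniformly random order.

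Section 2 defines the problem and the class of algorithms. Section 3 presents the algorithm, proves its ratio, and establishes tightness. Section 4 evaluates the ratio numerically, and Section 5 concludes.

## 2. Problem statement

We use the model of Lee et al. (2021). There are agents $i\in A=\{1,\dots,M\}$ and nodes $j\in B=\{1,\dots,N\}$. Node $j$ has location $o_j\in\mathbb R^2$ and event probability $E_j$. Agent $i$ has initial location $l_i^c$, allowable distance $AL_i$, sensing radius $\delta_i$ and decay factor $\lambda_i\ge0$. Its strategy set is $\mathscr X_i=\{(i,l):\|l-l_i^c\|\le AL_i\}$.

A strategy $x=(i,l)$ *sees* node $j$ if $\|l-o_j\|\le\delta_i$. The detection probability is

$$p(x,j)=\begin{cases}\exp(-\lambda_i\|l-o_j\|),&\text{if $x$ sees $j$},\\0,&\text{otherwise.}\end{cases}\tag{1}$$

The task is to select a set $\overline{\mathscr X}$ with one strategy per agent that maximizes

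$$f(\overline{\mathscr X})=\sum_{j\in B}E_j\Big(1-\prod_{x\in\overline{\mathscr X}}(1-p(x,j))\Big).\tag{2}$$

We write $\overline{\mathscr X}^*=\{O_1,\dots,O_M\}$ for an optimal solution. An instance is *$\alpha$-bounded* if $p(x,j)\le\alpha$ for all $x$ and $j$. The joint detection probability of a node may still be arbitrarily close to 1. The agents are *identical* if $(AL_i,\delta_i,\lambda_i)=(L,\delta,\lambda)$ for all $i$. Several agents may share an initial location.

Our algorithm also applies when each $\mathscr X_i$ is replaced by a finite subset. When counting operations, we assume that these subsets have at most $H$ elements.

**Definition 1.** Let $\prec$ be any strict total order on $\mathbb R^2$, fixed independently of the instance. The *location rule* for $\prec$ sequences the agents in increasing order of $l_i^c$. The *gain rule* for $\prec$ sequences them by decreasing stand-alone value $\max_{x\in\mathscr X_i}f(\{x\})$ and breaks ties by $\prec$. Remaining ties are broken in any fixed way.

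**Definition 2.** A *sequential algorithm* is given $M$, the nodes, their event probabilities and the sequencing rule. It then receives the initial locations and parameters of the agents one at a time. It must fix each agent's strategy before receiving the next agent. It may use randomization and unlimited computation.

The *ratio* of an algorithm on a class of instances is the infimum of $\mathbb E f(\overline{\mathscr X})/f(\overline{\mathscr X}^*)$ over the instances with a positive optimum. For a given rule, the *optimal sequential ratio* of the class is the supremum of these ratios over all sequential algorithms. The algorithm may depend on the class.

## 3. Algorithm and approximation ratios

We first observe that a bound on the detection probabilities does not help the sequential greedy algorithm, which gives each agent a strategy of largest marginal gain.

**Lemma 1.** *For $0<\alpha<1$ and any location or gain rule, the ratio of the sequential greedy algorithm on $\alpha$-bounded instances is $1/2$.*

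**Proof.** The ratio is at least $1/2$ by Fisher et al. (1978). Take identical agents with $L>0$ and $e^{-\lambda\delta}=\alpha$, and put $\Delta=L+\delta$. Place $2n$ agents at points $\Delta\nu_1\prec\dots\prec\Delta\nu_{2n}$, where the $\nu_i$ are distinct unit vectors. Put a node of weight 1 at the origin. For $i\le n$, put a node of weight $(1-1/n)(1-\alpha)^{i-1}$ at $2\Delta\nu_i$, which only agent $i$ can see.

Each agent can see the origin or its private node, if it has one, but not both. Every nonzero detection probability is $\alpha$. All stand-alone values are equal, so both rules give the sequence $1,\dots,2n$. The greedy algorithm assigns every agent to the origin and earns at most 1. Assigning the first $n$ agents to their private nodes instead earns $(2-1/n)(1-(1-\alpha)^n)$, which tends to 2. □

### 3.1. Reweighted sequential algorithm

Fix $\alpha\in(0,1]$, put $q=1-\alpha$, and let $K\ge1$ be an integer. For $\alpha=1$ we use only $K=1$, with the convention $0^0=1$.

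Set $r_{K-1}=1+K\alpha$. For $k=K-1,\dots,1$, let $r_{k-1}$ be the root, greater than $1+k\alpha$, of

$$(r_{k-1}-1-k\alpha)\,r_{k-1}^{1/(k\alpha)}=q^{1+1/(k\alpha)}\,(r_k-1-k\alpha)\,r_k^{1/(k\alpha)}.\tag{3}$$

The right side is positive because $r_k\ge1+(k+1)\alpha$. The left side increases from 0 to infinity on $[1+k\alpha,\infty)$, so the root exists and is unique. Define

$$\gamma_K=r_0,\qquad \varphi(\alpha)=\inf_K\frac1{\gamma_K}.\tag{4}$$

Thus $\gamma_1=1+\alpha$ and $\varphi(1)=1/2$. The next lemma supplies a function $w$ that defines the algorithm and a function $\kappa$ that defines the hard instances.

**Lemma 2.** *There are a continuous decreasing function $w:[0,\infty)\to(0,1]$ tending to 0 and a nondecreasing step function $\kappa:[0,\infty)\to\{1,\dots,K\}$ with the following properties. Writing $W(u)=\int_0^u w$, we have*

$$W(u)+1-q^k-k\alpha w(u)\le\gamma_K(1-e^{-u})\qquad(k=0,\dots,K),\tag{5}$$

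*with equality for $k=\kappa(u)$. Moreover, $w(u+s)\ge e^{-Ks}w(u)$ for all $u,s\ge0$.*

**Proof.** Put $z_k=r_kq^k$ for $k<K$, and $z_K=0$. On $[0,z_{K-1}]$, let $\pi(z)=z/(1+K\alpha)$. For $1\le k<K$, consider

$$\pi(z)=\frac{z-(r_k-1-k\alpha)\,q^k\,(z_k/z)^{1/(k\alpha)}}{1+k\alpha}.\tag{6}$$

This expression is strictly increasing for $z>0$. It equals $q^k$ at $z_k$, and by (3) it equals $q^{k-1}$ at $z_{k-1}$. Hence $z_k<z_{k-1}$, and we use (6) to define $\pi$ on $[z_k,z_{k-1}]$.

The resulting function is continuous and increases from 0 to 1 on $[0,\gamma_K]$. On the $k$th piece, including $k=K$, differentiation gives

$$\pi(z)+k\alpha z\pi'(z)=z.\tag{7}$$

The formulas also show that $\pi(z)/z$ is nondecreasing, so $z/\pi(z)\le1+K\alpha$.

Define $w(u)=\pi(\gamma_Ke^{-u})$, and let $\kappa(u)=k$ when $\gamma_Ke^{-u}\in(z_k,z_{k-1}]$. Except at finitely many points, (7) gives

$$w-\kappa\alpha w'=\gamma_Ke^{-u},\qquad -\frac{w'}{w}=\frac{\gamma_Ke^{-u}/w-1}{\kappa\alpha}\le K.\tag{8}$$

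The second relation proves the last assertion.

When $k-1$ is replaced by $k$, the expression $1-q^k-k\alpha w$ changes by $\alpha(q^{k-1}-w)$. We have $w\le q^{\kappa-1}$, and also $w\ge q^\kappa$ if $\kappa<K$. Thus $\kappa(u)$ maximizes the left side of (5). This maximum is continuous in $u$ and vanishes at $u=0$. By (8), its derivative on each piece is $\gamma_Ke^{-u}$. It therefore equals $\gamma_K(1-e^{-u})$. □

The algorithm works with loads $d(x,j)\in[0,\alpha]$ and a constant $\theta\in(0,1]$. We use two settings.

- **Setting (a).** The instance is $\alpha$-bounded. Put $\theta=1$ and $d(x,j)=p(x,j)$.
- **Setting (b).** The nodes are arbitrary, and every agent satisfies $e^{-\lambda_i\delta_i}\le\alpha$ and $e^{-2\lambda_iAL_i}\ge\theta$. For $x\in\mathscr X_i$, put $d(x,j)=0$ if all strategies of agent $i$ see $j$. Otherwise, put $d(x,j)=\theta p(x,j)$.

In the last case, every strategy of agent $i$ is at distance more than $\delta_i-2AL_i$ from $o_j$. Hence $d(x,j)\le\alpha$, as required.

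**Algorithm 1.** Reweighted sequential algorithm

> **Input:** $\alpha,\theta,K$, an integer $m\ge1$, and the agents in the sequence $1,\dots,M$
>
> 1. Set $\overline{\mathscr X}\leftarrow\emptyset$ and $u_j\leftarrow0$ for all $j\in B$.
> 2. For $i=1,\dots,M$:
>    - For $s=1,\dots,m$, choose $x_{is}\in\arg\max_{x\in\mathscr X_i}\sum_jE_jw(u_j)d(x,j)$, and then set $u_j\leftarrow u_j+d(x_{is},j)/m$ for all $j$.
>    - Draw $s$ uniformly from $\{1,\dots,m\}$ and add $x_{is}$ to $\overline{\mathscr X}$.
> 3. Return $\overline{\mathscr X}$.

Ties are broken deterministically. For continuous strategy sets, the maximum exists by upper semicontinuity. For finite sets, the algorithm evaluates at most $mMH$ sums over the nodes, compared with $MH$ for the sequential greedy algorithm.

### 3.2. Approximation ratio

**Theorem 1.** *In either setting, and for every sequence fixed before execution, Algorithm 1 satisfies*

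$$\mathbb E f(\overline{\mathscr X})\ge\theta\,e^{-K\alpha/m}\,\frac{1-q^K}{\gamma_K}\,f(\overline{\mathscr X}^*).\tag{9}$$

**Proof.** We first separate the detection that takes place regardless of the decisions. In setting (b), if all strategies of agent $i$ see $j$, put $p^0_{ij}=\min_{x\in\mathscr X_i}p(x,j)$. This is at least $\theta p(x,j)$ for every $x\in\mathscr X_i$, because two positions of the agent are at most $2AL_i$ apart. In all other cases, put $p^0_{ij}=0$. Then

$$\theta p(x,j)\le1-(1-p^0_{ij})(1-d(x,j))\le p(x,j)\qquad(x\in\mathscr X_i).$$

Let $\omega_j=\prod_i(1-p^0_{ij})$. For a set $S$ with one strategy per agent, define

$$\tilde f(S)=\sum_jE_j\Big(1-\omega_j\prod_{x\in S}(1-d(x,j))\Big).$$

The function $t\mapsto1-\prod_{x\in S}(1-tp(x,j))$ is concave on $[0,1]$ and vanishes at 0. Consequently,

$$\theta f(S)\le\tilde f(S)\le f(S).\tag{10}$$

Let $\bar u_j$ be the final value of $u_j$. The strategies $x_{is}$ do not depend on the random draws, and the draws are independent. Therefore,

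$$\mathbb E\tilde f(\overline{\mathscr X})=\sum_jE_j\Big(1-\omega_j\prod_i\Big(1-\frac1m\sum_sd(x_{is},j)\Big)\Big)\ge\sum_jE_j(1-\omega_je^{-\bar u_j})=:V.\tag{11}$$

Next, consider the step that selects $x_{is}$, and let $u_j$ be the loads just before it. We have

$$\begin{aligned}\frac1m\sum_jE_jw(\bar u_j)d(O_i,j)&\le\frac1m\sum_jE_jw(u_j)d(x_{is},j)\\&\le e^{K\alpha/m}\sum_jE_j\big[W(u_j+d(x_{is},j)/m)-W(u_j)\big].\end{aligned}$$

The first inequality uses the monotonicity of $w$ and the choice of $x_{is}$. The second uses the last assertion of Lemma 2. Summing over $i$ and $s$ gives

$$\sum_jE_jw(\bar u_j)\sum_id(O_i,j)\le e^{K\alpha/m}\sum_jE_jW(\bar u_j).\tag{12}$$

We claim that for $u\ge0$, $\omega\in[0,1]$ and $d_1,\dots,d_M\in[0,\alpha]$,

$$(1-q^K)\Big(1-\omega\prod_i(1-d_i)\Big)-w(u)\sum_id_i+W(u)\le\gamma_K(1-\omega e^{-u}).\tag{13}$$

Both sides are affine in each of $\omega,d_1,\dots,d_M$ separately. It thus suffices to take $\omega\in\{0,1\}$, with $k$ of the $d_i$ equal to $\alpha$ and the rest equal to 0.

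For $\omega=1$, apply (5) with $\min\{k,K\}$ and use $(1-q^K)(1-q^k)\le1-q^{\min\{k,K\}}$. For $\omega=0$, let $u\to\infty$ in (5) with index $K$. This gives $W(\infty)+1-q^K\le\gamma_K$, which implies (13).

Now apply (13) to each node with $d_i=d(O_i,j)$, and use (12):

$$(1-q^K)\tilde f(\overline{\mathscr X}^*)\le\gamma_KV+(e^{K\alpha/m}-1)\sum_jE_jW(\bar u_j)\le e^{K\alpha/m}\gamma_KV.\tag{14}$$

The last step uses (5) with $k=0$. Inequalities (10), (11) and (14) prove the theorem. □

For $0<\varepsilon<1/2$, take $K=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$, or $K=1$ if $\alpha=1$, and take $m=\lceil K\alpha/\varepsilon\rceil$. The ratio is then at least $(1-2\varepsilon)\theta\varphi(\alpha)$, with $m=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Lemma 3.** *If $0<\alpha<1$, then $\varphi(\alpha)>1/2$.*

**Proof.** Put $y_k=r_{k-1}-1-k\alpha$, so that $y_K=0$. Equation (3) reads

$$y_k=q\,(y_{k+1}+\alpha)\,(z_k/z_{k-1})^{1/(k\alpha)}.$$

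Since $z_k<z_{k-1}$, induction gives $y_k\le q$. For $K\ge2$, it follows that $z_1\le q(2+\alpha)$ and $\gamma_K=1+\alpha+y_1\le1+\alpha+qz_1/\gamma_K$.

Thus every $\gamma_K$, including $\gamma_1$, is at most the positive root of $t^2-(1+\alpha)t-q^2(2+\alpha)$. This polynomial equals $q\alpha(1+\alpha)>0$ at $t=2$, so the root is less than 2. □

### 3.3. Tightness

The hard instances are organized as trees whose leaves are the nodes. An agent belongs to an internal vertex and must choose one of its children. The following lemma realizes any such tree with identical agents, in such a way that a given order on the plane visits ancestors before descendants. A leaf is regarded as lying below itself.

**Lemma 4.** *Let $L,\delta>0$ and $\Delta=L+\delta$. Let $\prec$ be a strict total order on $\mathbb R^2$, and let $\mathcal T$ be a finite rooted tree. Fix a point $c$, a unit vector $\nu$ and $\zeta>0$. There are points $c_v$ within distance $\zeta$ of $c$, one for each vertex, and points $o_j$ within distance $\zeta$ of $c+\Delta\nu$, one for each leaf, such that the following hold for every internal vertex $v$.*

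1. *If leaf $j$ is not below $v$, then $\|c_v-o_j\|>\Delta$.*
2. *For each child $v'$ of $v$, some point $l$ satisfies $\|l-c_v\|<L$ and $\|l-o_j\|<\delta$ for all leaves $j$ below $v'$.*
3. *No point $l$ with $\|l-c_v\|\le L$ is within distance $\delta$ of leaves below two different children of $v$.*
4. *For each child $v'$ of $v$, we have $c_v\prec c_{v'}$.*

**Proof.** We use induction on the height. For a single vertex, take $c_v=c$ and $o_j=c+\Delta\nu$.

Otherwise, let $\mathcal T_1,\dots,\mathcal T_n$ be the subtrees of the root. We build two families of layouts of these subtrees, so that any root point of either family can serve as the parent of the other family. The order $\prec$ then decides which family is kept.

*Directions.* Let $g$ be a unit vector perpendicular to $\nu$. For each sign $s\in\{+1,-1\}$, choose distinct unit vectors $\nu^s_1,\dots,\nu^s_n$ such that

$$s\langle\nu_i^s,g\rangle>0,\qquad\Delta\|\nu_i^s-\nu\|<\zeta/2.$$

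The only point within distance $L$ of $c$ and distance $\delta$ of $c+\Delta\nu_i^s$ is $c+L\nu_i^s$. These points are distinct. By compactness, there is $\zeta_0\in(0,\zeta/2)$ with the following property.

> (∗) Suppose that $i\ne i'$ and that $c',o,o'$ are within distance $\zeta_0$ of $c$, $c+\Delta\nu_i^s$ and $c+\Delta\nu_{i'}^s$, respectively. Then no point is within distance $L$ of $c'$ and within distance $\delta$ of both $o$ and $o'$.

*Centers of the families.* Put $b^s=c-s\xi g$, where $0<\xi<\zeta_0/3$ is so small that

$$\|b^s+\Delta\nu_i^s-b^{-s}\|^2=\Delta^2-4\xi\Delta s\langle\nu_i^s,g\rangle+4\xi^2<\Delta^2$$

for all $i$ and $s$. Let $l_i^s$ divide the segment from $b^{-s}$ to $b^s+\Delta\nu_i^s$ in the ratio $L:\delta$. The segment is shorter than $L+\delta$. We can therefore choose $\sigma\in(0,\xi/3)$ such that, for all $i$ and $s$,

$$\|l_i^s-b^{-s}\|<L-2\sigma,\qquad\|l_i^s-(b^s+\Delta\nu_i^s)\|<\delta-2\sigma.\tag{15}$$

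*Subtrees.* Put $b_i^s=b^s+\sigma\nu_i^s$. For $i\ne i'$, the strict triangle inequality gives

$$\|(b_{i'}^s+\Delta\nu_{i'}^s)-b_i^s\|=\|(\Delta+\sigma)\nu_{i'}^s-\sigma\nu_i^s\|>\Delta.\tag{16}$$

Choose $\zeta_1\in(0,\sigma)$ such that all distances in (16) exceed $\Delta+2\zeta_1$. Apply the induction hypothesis to $\mathcal T_i$ with the data $(b_i^s,\nu_i^s,\zeta_1)$, for every $i$ and both signs.

In family $s$, all points $c_v$ are within $2\sigma$ of $b^s$. The nodes of its $i$th subtree are within $2\sigma$ of $b^s+\Delta\nu_i^s$. The families share no point $c_v$, since $\|b^{+1}-b^{-1}\|=2\xi>4\sigma$.

*The root.* Let $c^*$ be the first of the $2n$ root points under $\prec$, and suppose that it belongs to family $-s$. Keep family $s$, discard family $-s$, and assign $c^*$ to the root of $\mathcal T$.

At the new root, Property 4 holds by the choice of $c^*$. Property 2 follows from (15), and Property 3 follows from (∗) because $\xi+2\sigma<\zeta_0$. Property 1 is vacuous there.

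At the other vertices, Property 1 for leaves of a different subtree follows from (16) and the choice of $\zeta_1$. All remaining cases hold by induction. Finally, all points $c_v$ are within $\zeta_0$ of $c$, and all nodes are within $\zeta_0+\zeta/2<\zeta$ of $c+\Delta\nu$. □

**Theorem 2.** *Fix $L,\delta>0$ and any location or gain rule. No sequential algorithm has ratio greater than $\varphi(\alpha)$ on either of the following classes:*

*(i) instances with identical agents of parameters $(L,\delta,\lambda)$, where $\lambda\ge0$ is fixed and $\alpha=e^{-\lambda\delta}$;*

*(ii) $\alpha$-bounded instances with identical agents of allowable distance $L$ and sensing radius $\delta$, where $\alpha\in(0,1]$ is fixed.*

*This remains true when all nodes have the same event probability.*

**Proof.** Fix $K$ and the functions of Lemma 2. By (4), it suffices to bound the ratio by $1/\gamma_K$.

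*The instances.* Let $n\ge2$ and $T=n^2$, and put

$$k_t=\kappa(t\alpha/n),\qquad n_t=nk_t\qquad(t=1,\dots,T).$$

Let $\mathcal T$ have its root at level 1 and its leaves at level $T+1$. Every vertex at level $t\le T$ has $n_t$ children. Lay out $\mathcal T$ by Lemma 4, and give each of its $N$ leaves the event probability $1/N$.

Independently for each internal vertex $v$, choose a uniformly random child $v^*$ and call it *reserved*. A vertex is *active* if neither it nor any of its ancestors is reserved. For each active vertex $v$ at level $t\le T$, place $k_t$ agents at $c_v$. Neither the nodes nor the number of agents depends on the random choices.

Every strategy is at distance at least $\delta-2\zeta$ from every node. All nonzero detection probabilities thus lie between $e^{-\lambda\delta}$ and $e^{-\lambda(\delta-2\zeta)}$. Given $\eta\in(0,\alpha/3)$, we can make them differ from $\alpha$ by at most $\eta$ as follows.

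- In case (i), take $\zeta$ small.
- In case (ii) with $\alpha=1$, take $\lambda=0$.
- In case (ii) with $\alpha<1$, choose $\lambda$ with $\alpha-\eta<e^{-\lambda\delta}<\alpha$. Then take $\zeta$ so small that the instances are $\alpha$-bounded.

Let $\hat f$ be the objective obtained by replacing every nonzero detection probability by $\alpha$. By Property 1, at most $KT$ agents can see any given node. Hence

$$|f-\hat f|\le KT\eta\quad\text{on all feasible solutions.}\tag{17}$$

*The sequence.* Each rule induces a linear order on the internal vertices that does not depend on the reserved children. In this order, ancestors precede descendants. For the location rule, this is Property 4.

For the gain rule, Properties 1–3 show that the stand-alone value of an agent is between $\alpha-\eta$ and $\alpha+\eta$ times the weight below one child of its vertex. This weight falls by a factor of at least 2 per level, and $2(\alpha-\eta)>\alpha+\eta$.

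Changing $v^*$ changes only the agents strictly below $v$. Consequently, it cannot affect the decisions of the agents at $v$ or at its ancestors.

*The optimum.* Let $J$ be a uniformly random leaf, independent of everything else, and let $v_1,\dots,v_{T+1}=J$ be its path from the root. Let $\tau$ be the first $t$ with $v_{t+1}=v_t^*$, and put $\tau=\infty$ if there is none. Even conditionally on all reserved children,

$$\Pr[\tau>t]=\prod_{s=1}^t(1-1/n_s)\qquad(t\le T).\tag{18}$$

By Property 2, the agents at each active vertex $v$ can all see the leaves below $v^*$. These sets of leaves are disjoint for distinct active vertices. Therefore, every instance in the distribution satisfies

$$\max\hat f\ge Y_n:=\sum_{t=1}^T\Pr[\tau=t]\,(1-q^{k_t}).\tag{19}$$

*The algorithm.* Fix a sequential algorithm. By Properties 1 and 3, the strategy chosen for an agent at $v$ sees leaves below at most one child of $v$, and no other leaves. Credit the agent with all leaves below that child. If it sees no leaf, credit it with the first child. This can only increase $\hat f$.

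For a vertex $v$, let $Q_v=q^a$, where $a$ counts the agents at proper ancestors of $v$ that are credited with the leaves below $v$. If $\tau=t$, there are no agents at or below $v_{t+1}$. Under this crediting, $J$ is then missed with probability $Q_{v_{t+1}}$.

Let $v$ be active at level $t$, and let $a_{v'}$ of its agents be credited with the child $v'$. Since $\sum_{v'}a_{v'}=k_t$ and $q^a\ge1-a\alpha$ for integers $a\ge0$,

$$\frac1{n_t}\sum_{v'}Q_{v'}=\frac{Q_v}{n_t}\sum_{v'}q^{a_{v'}}\ge Q_v\Big(1-\frac\alpha n\Big).$$

The event $\tau\ge t$ says that $v_t$ is active. Given $v_t$, the instance and the algorithm's random choices, $v_{t+1}$ is a uniformly random child of $v_t$. Thus

$$\mathbb E[Q_{v_{t+1}}\mid\tau\ge t]\ge(1-\alpha/n)\,\mathbb E[Q_{v_t}\mid\tau\ge t].\tag{20}$$

Now condition on $J$, on the algorithm's random bits, and on the reserved children of all vertices other than $v_t$. These determine whether $\tau\ge t$. By our observation on the sequence, they also determine $Q_{v_{t+1}}$, while $v_t^*$ is still uniform. Hence

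$$\mathbb E[Q_{v_{t+1}}\mid\tau=t]=\mathbb E[Q_{v_{t+1}}\mid\tau>t]=\mathbb E[Q_{v_{t+1}}\mid\tau\ge t].\tag{21}$$

Starting from $Q_{v_1}=1$, (20) and (21) give $\mathbb E[Q_{v_{t+1}}\mid\tau=t]\ge(1-\alpha/n)^t$. With the convention $(1-\alpha/n)^\infty=0$, we obtain

$$\mathbb E\hat f(\overline{\mathscr X})\le Z_n:=\mathbb E\big[1-(1-\alpha/n)^\tau\big].\tag{22}$$

The left side of (22) averages over the instances. By (17) and (19), when $KT\eta<Y_n$, the algorithm's ratio on at least one instance is at most

$$\frac{Z_n+KT\eta}{Y_n-KT\eta}.$$

Since $\eta$ can be taken arbitrarily small after $n$ is fixed, its ratio on the class is at most $Z_n/Y_n$.

*The limit.* By (18) and the convergence of Riemann sums, $\alpha\tau/n$ converges in distribution, as $n\to\infty$, to a random variable $U$ with

$$\Pr[U>u]=S(u):=\exp\Big(-\int_0^u\frac{ds}{\alpha\kappa(s)}\Big).$$

In particular, $\Pr[\tau=\infty]\le e^{-n/K}\to0$. The variable $U$ has density $S/(\alpha\kappa)$, and $\kappa$ has finitely many discontinuities. Hence

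$$Y_n\to\mathbb E[1-q^{\kappa(U)}],\qquad Z_n\to\mathbb E[1-e^{-U}].$$

Furthermore,

$$\mathbb E\,W(U)=\int_0^\infty w(u)S(u)\,du=\mathbb E[\alpha\kappa(U)w(U)].$$

Taking expectations in the equality case of (5) now gives

$$\mathbb E[1-q^{\kappa(U)}]=\gamma_K\,\mathbb E[1-e^{-U}].$$

Therefore $Z_n/Y_n\to1/\gamma_K$. □

The inequalities in Property 2 are strict, so any sufficiently fine grid contains the strategies needed for (19). For each $\varepsilon>0$, the bound $\varphi(\alpha)+\varepsilon$ thus also holds on all sufficiently fine grids. The required spacing may depend on $\varepsilon$, the parameters and the rule.

The following theorem combines the two directions.

**Theorem 3.** *Under any location or gain rule, the following hold.*

*(i) For $0<\alpha\le1$, the optimal sequential ratio of the $\alpha$-bounded instances is exactly $\varphi(\alpha)$, whether the agents are heterogeneous or identical. For every admissible $K$,*

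$$\frac{1-q^K}{\gamma_K}\le\varphi(\alpha)\le\frac1{\gamma_K}.\tag{23}$$

*(ii) For identical agents with parameters $L,\delta>0$ and $\lambda\ge0$, and arbitrary nodes, the optimal sequential ratio lies between*

$$\max\Big\{\frac12,\ e^{-2\lambda L}\varphi(e^{-\lambda\delta})\Big\}\quad\text{and}\quad\varphi(e^{-\lambda\delta}).$$

**Proof.** Theorem 2 gives both upper bounds. Letting $m\to\infty$ in Theorem 1, setting (a), shows that the ratio in (i) is at least $(1-q^K)/\gamma_K\ge(1-q^K)\varphi(\alpha)$. This proves (23). It also proves the equality in (i), since $q^K$ can be made arbitrarily small.

For (ii), use setting (b) with $\alpha=e^{-\lambda\delta}$ and $\theta=e^{-2\lambda L}$. The sequential greedy algorithm supplies the bound $1/2$. □

For $\lambda=0$, Theorem 3 gives exactly $1/2$. Together with the ratio $0.5096$ of Buchbinder et al. (2020), this supports the choice of a random sequence by Lee et al. (2021). For identical Boolean sensors, greedy decisions in random order have a strictly better worst-case ratio than any sequential algorithm under any location rule.

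## 4. Numerical values

Evaluating $\gamma_K$ requires solving $K-1$ monotone equations in one variable, and (23) bounds the truncation error. Table 1 gives rounded values, with $q^K<3\times10^{-4}$ in each row. No proof depends on these values.

**Table 1**
Worst-case ratios on $\alpha$-bounded instances under a location or gain rule.

| $\alpha$ | $K$ | $\gamma_K$ | Optimal sequential ratio $\varphi(\alpha)$ | Sequential greedy |
|---|---|---|---|---|
| 1 | 1 | 2.000 | 0.500 | 0.500 |
| 0.90 | 4 | 1.911 | 0.523 | 0.500 |
| 0.75 | 6 | 1.805 | 0.554 | 0.500 |
| 0.50 | 12 | 1.669 | 0.599 | 0.500 |
| 0.25 | 30 | 1.565 | 0.639 | 0.500 |

As an example with unrestricted nodes, take identical agents with $e^{-\lambda\delta}=1/2$ and $L=\delta/50$. Theorem 3(ii) places the optimal sequential ratio between $0.582$ and $0.600$. The instances of Lemma 1 hold the greedy algorithm to $1/2$ for the same agents.

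When $\lambda L$ is large, the impossibility result remains valid, but the guarantee of setting (b) no longer improves on $1/2$.

## 5. Conclusions

We determined the optimal ratio of randomized sequential algorithms for mobile multi-agent sensing when single detection probabilities are bounded and the sequence follows a location or gain rule. The greedy ratio $1/2$ can be improved precisely when the bound is below 1, and a reweighted algorithm approaches the best possible improvement. The limit already arises for identical agents in the plane, so neither homogeneity nor the choice of an order on locations raises it.

Three questions remain open. The first is the exact ratio for identical agents and unrestricted nodes when $\lambda>0$, particularly when $\lambda L$ is large. The second is the power of random sequences and of other rules that inspect the nodes, such as increasing stand-alone value. The third is the optimal ratio for a small number of agents, since our hard instances grow rapidly with the required accuracy.
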